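# Minimax rates for decompounding with unknown noise through several independent channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the jump density of a compound Poisson process from $J$ independent trajectories, each recorded at $n$ dates with an additive noise of unknown law. Garnier bounded the mean integrated squared error of an estimator built on two marginal distributions. We use the joint law of the dates and obtain a sharper bound, valid for every noise law and all $J\ge1$, $n\ge2$. We then prove matching lower bounds. For Sobolev regularity $\beta$ and ordinary smooth noise of order $a$, the minimax rate is the smaller of $J^{-2\beta/(2\beta+2a+1)}$ and $(Jn)^{-2\beta/(2\beta+4a+1)}$. For super smooth noise we find the rate for all $(J,n)$, and the exact constant when $n=o(\ln J)$. A single data-driven estimator attains these rates without logarithmic loss.

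**MSC2020 subject classifications:** 62C20, 62G07, 60G51.

## 1. Introduction

### 1.1. Motivation

The model of this article combines two inverse problems.

*Deconvolution.* A density is to be recovered from observations carrying an additive noise. When the noise law is known, the optimal rates are due to Carroll and Hall [6] and Fan [10]. An unknown noise can be learnt from an auxiliary sample [14] or from repeated measurements [5, 7, 15, 18]. Bonhomme and Robin [1] treat linear factor models, which include a random walk observed with noise at a fixed number of dates.

*Decompounding.* The jump law of a compound Poisson process is to be recovered from its increments [3]. Duval and Kappus [8] give an adaptive Fourier estimator in the noiseless case. Gugushvili [12] adds a Brownian motion, and Vetter [21] considers noisy high-frequency data.

Motivated by the fitness effects of mutations in bacterial lineages, Garnier [11] studied the observations
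$$Z_i^j=Y^j_{i\Delta}+\varepsilon_i^j,\qquad 1\le i\le n,\quad 1\le j\le J. \tag{1}$$
Here the $Y^j$ are independent compound Poisson processes with jump density $f$, and the noise law is unknown. His estimator divides the empirical characteristic functions at two dates. Its risk bound [11, Theorem 1] is the sum of the squared bias $\|f_m-f\|^2$ at cutoff $m$, a multiple of $J^{-1}\int_{-m}^m|\varphi_\varepsilon|^{-2}$, and a remainder. It requires second moments, a non-vanishing $\varphi_\varepsilon$, a large $J$ and an upper limit on $m$.

We know of no better bound for this model, and of no lower bound. The conclusion of [11] asks whether combining dates improves the estimation. We determine by how much it does.

### 1.2. Main results and organisation of the article

Theorem 1 replaces $J|\varphi_\varepsilon(u)|^2$ in the variance term by
$$\max_{1\le k\le n}\ \frac{e^{-8\lambda\Delta k}}{k^2}\,J\max\Big\{|\varphi_\varepsilon(u/k)|^{2k},\ \Big\lfloor\frac n{2k+1}\Big\rfloor|\varphi_\varepsilon(u/k)|^{4k}\Big\},$$
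where $\lambda$ is the intensity. Its only assumption is $f\in L^2(\mathbb R)$.

Theorems 2 and 3 give matching lower bounds in the four regularity settings of [11]. There are two polynomial gains.

* Under ordinary smooth noise, the Sobolev rate of [11] is optimal if and only if $n\lesssim J^{2a/(2\beta+2a+1)}$. Longer trajectories give a faster rate.
* If the density and the noise are both super smooth with exponent $s>1$, the rate $J^{-c/(c+b)}$ of [11] becomes $J^{-c/(c+bn^{1-s})+o(1)}$. This is faster already with two dates.

Theorem 4 attains the Sobolev rates adaptively. The adaptive bound of [11] loses a logarithm and uses the decay of $\varphi_\varepsilon$.

Several ideas are borrowed. Cancelling the noise in a quotient is the idea of [11], and joint characteristic functions are standard for repeated measurements [1, 15]. Averaging neighbouring dates is a form of pre-averaging [13, 21]. Minimum distance fitting of characteristic functions comes from [18, 19]. Sharp constants in bias-dominated deconvolution go back to [4, 9].

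The main difficulty is the lower bound for long trajectories, whose observations are dependent. We cut each trajectory into independent segments, in the spirit of Nummelin's splitting, at places where the revealed values do not expose the high frequencies of $f$.

Section 2 contains the estimators and the statements, and Section 3 the proofs. Appendix A inverts the compounding map, and Appendix B collects lemmas.

## 2. Decompounding with unknown noise

### 2.1. Notation

For a finite measure or an integrable function $h$, put $\varphi_h(u)=\int e^{iux}h(dx)$. We write $\varphi_X=\varphi_f$ and
$$f_m(x)=\frac1{2\pi}\int_{-m}^me^{-iux}\varphi_X(u)\,du.$$
The norms of $L^2(\mathbb R)$ and $L^2[-m,m]$ are $\|\cdot\|$ and $\|\cdot\|_{[m]}$. We set
$$\theta=\lambda\Delta,\qquad q=e^{-\theta},\qquad N=Jn,\qquad \Lambda=\ln N.$$
For a probability $\nu$, let $\Phi_\nu=\exp(\theta(\varphi_\nu-1))$. Then $\Phi=\Phi_f$ is the characteristic function of $Y_\Delta$, and
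$$|\Phi|\ge q^2,\qquad |\Phi-q|\le|\varphi_X|.$$
The squared Hellinger distance is $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

### 2.2. Statistical setting

We observe (1) with $J\ge1$ and $n\ge2$. The processes start at $0$. The $\varepsilon_i^j$ are i.i.d. and independent of the processes. As in [11], $\lambda$ is known, $\Delta>0$ is fixed and $f\in L^2(\mathbb R)$.

**Construction of the estimator.** For $t=(t_1,\dots,t_\ell)$, independence of the increments gives
$$A(t):=\mathbb E\,e^{i(t_1Z_1+\dots+t_\ell Z_\ell)}=\prod_{l=1}^\ell\varphi_\varepsilon(t_l)\,\Phi(t_l+\dots+t_\ell),\qquad A(\emptyset)=1. \tag{2}$$
Suppose that $t_1+\dots+t_\ell=u$ and $\prod_l\varphi_\varepsilon(t_l)\neq0$. Then (2) yields two formulas:
$$\Phi(u)=\frac{A(t)\,A(0,t_1)}{A(t_2,\dots,t_\ell)\,A(t_1)^2}, \tag{3}$$
$$\Phi(u)=\frac{A(-t,0,t)}{A(-t,t)}. \tag{4}$$
For $\ell=1$, formula (3) is the quotient used in [11].

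If $\ell\le n$, we estimate each term of (3) by its empirical mean $\hat A$ over the $J$ channels. The coefficients in (4) sum to zero, so its terms can be estimated from any window of $2\ell+1$ consecutive dates. Disjoint windows provide $J\lfloor n/(2\ell+1)\rfloor$ i.i.d. observations.

A *splitting* is a measurable map $u\mapsto t(u)\in\mathbb R^\ell$ whose coordinates sum to $u$. Fix a finite list $t^{(1)},t^{(2)},\dots$ of splittings, of lengths $\ell_k\le n$. Except in Remark 2, we use
$$t^{(k)}(u)=(u/k,\dots,u/k),\qquad 1\le k\le n.$$
The $k$-th splitting provides formula (3) and, if $2\ell_k+1\le n$, formula (4). These formulas are said to have *rank* $k$. A formula $\kappa$ of rank $k$ and sample size $N_\kappa$ receives the score
$$\hat S_\kappa(u)=\frac{\sqrt{N_\kappa}}k\min|\hat A|,$$
where the minimum is over the terms of the formula.

Let $\hat S=\max_\kappa\hat S_\kappa$. We define $\hat\Phi(u)$ as the empirical value of the first formula of maximal score, projected onto the closed unit disc. An undefined quotient is set to $0$.

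It remains to invert $\nu\mapsto\Phi_\nu$. Enumerate the finitely supported probabilities with rational atoms and weights. Let $\hat\nu$ be the first one for which $\|\Phi_\nu-\hat\Phi\|_{[m]}$ is within $1/N$ of its infimum, and set
$$\hat f_m(x)=\frac1{2\pi}\int_{-m}^me^{-iux}\varphi_{\hat\nu}(u)\,du. \tag{5}$$

### 2.3. Risk bounds

Put $\rho_k(u)=\prod_l|\varphi_\varepsilon(t_l^{(k)}(u))|^2$ and
$$I(u)=\max_k\frac{q^{8\ell_k}}{k^2}\,J\max\Big\{\rho_k(u),\ \Big\lfloor\frac n{2\ell_k+1}\Big\rfloor\rho_k(u)^2\Big\}.$$
Let $r_f$ be the largest $r\in(0,1]$ such that $|1-\Phi|\le q^4/100$ on $[0,r]$. It satisfies $r_f\ge1\wedge q^4/(100\,\theta\,\mathbb E|X|)$.

**Theorem 1.** *For every density $f\in L^2(\mathbb R)$, every noise law, and all $J\ge1$, $n\ge2$, $m\ge1$,*
$$\mathbb E\|\hat f_m-f\|^2\le\|f_m-f\|^2+C_f\int_{-m}^m\frac{du}{1\vee I(u)},$$
*where $C_f=C(\theta)(1+\|f\|^2/r_f)$.*

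**Remark 1.** We have $I\ge q^8J|\varphi_\varepsilon|^2$. Up to the value of the constant, the theorem therefore contains the bound of [11], without its remainder and without its hypotheses.

**Remark 2.** Zeros of $\varphi_\varepsilon$ need not cost anything. Take the two splittings $(u)$ and $(1,u-1)$, and a noise uniform on $[-x_0,x_0]$ with $x_0\notin\pi\mathbb Z$. Then $I(u)\gtrsim J/(1+u^2)$, as for an ordinary smooth noise of order $1$. Meister and Neumann [16] found a similar effect for repeated measurements.

### 2.4. Speed of convergence

We consider the densities satisfying
$$\int w|\varphi_X|^2\le L,\qquad \mathbb EX^2\le M.$$
This class is denoted by $\mathcal S_\beta$ when $w(u)=(1+u^2)^\beta$, and by $\mathcal A_{c,s}$ when $w(u)=e^{c|u|^s}$. Here $\beta,c,s,M>0$. To exclude degenerate classes, we assume
$$L>L_0:=\inf\Big\{\int w|\varphi_X|^2:\ \mathbb EX^2<M\Big\}.$$
For $0<d\le1$, the noise classes are
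$$\mathcal O_a=\{d\le(1+u^2)^a|\varphi_\varepsilon(u)|^2\le1/d\ \text{ for all }u\},$$
$$\mathcal E_{b,s}=\{d\le e^{b|u|^s}|\varphi_\varepsilon(u)|^2\le1/d\ \text{ for all }u\}.$$

Let $R(\mathcal F,\mathcal N)$ be the infimum, over all estimators $\tilde f$ based on (1), of the supremum of $\mathbb E\|\tilde f-f\|^2$ over $f\in\mathcal F$ and noise laws in $\mathcal N$. The relations $\asymp$ below hold uniformly over $J\ge1$ and $n\ge2$, once $N$ is large enough.

**When the noise is ordinary smooth.**

**Theorem 2.** *Let $a>1/2$. Then*

$$\text{(i)}\qquad R(\mathcal S_\beta,\mathcal O_a)\asymp\min\Big\{J^{-\frac{2\beta}{2\beta+2a+1}},\ (Jn)^{-\frac{2\beta}{2\beta+4a+1}}\Big\},$$

$$\text{(ii)}\qquad R(\mathcal A_{c,s},\mathcal O_a)\asymp\min\Big\{\frac{\Lambda^{(2a+1)/s}}J,\ \frac{\Lambda^{(4a+1)/s}}{Jn}\Big\}.$$

The first jumps of a channel start from a known value and are blurred by one error. The later jumps are more numerous, but are blurred by two errors. This accounts for the two terms. Part (ii) also shows that the entry $O(J^{-1})$ in [11, Table 1] cannot hold uniformly without a logarithmic factor.

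**When the noise is super smooth.**

**Theorem 3.** *Let $b,s>0$ and $\gamma=\max(s-1,0)$. If $s>2$, assume that $d$ is smaller than a positive constant $d_0(b,s)$.*

*(i) We have $R(\mathcal S_\beta,\mathcal E_{b,s})\asymp\big((n\wedge\Lambda)^\gamma\Lambda\big)^{-2\beta/s}$.*

*(ii) If $J\to\infty$ and $n=o(\ln J)$, then*
$$R(\mathcal S_\beta,\mathcal E_{b,s})=(1+o(1))\,\frac{L-L_0}{2\pi}\Big(\frac{n^\gamma\ln J}b\Big)^{-2\beta/s}.$$

*(iii) If $J\to\infty$ and $n$ is fixed, then $R(\mathcal A_{c,s},\mathcal E_{b,s})=J^{-c/(c+bn^{-\gamma})+o(1)}$.*

All the upper bounds are attained by (5). Each lower bound is proved for a single noise law of the class, so it remains true when the noise law is known. This law is a Gamma law in Theorem 2, and a Gaussian law in Theorem 3 when $s=2$.

### 2.5. The adaptive procedure

Discard the formulas with $N_\kappa<\Lambda^2$, and compute $\hat\Phi$ and $\hat S$ from the others. If none remains, set both to $0$. Let $m_N$ be the largest power of $2$ not exceeding $N$. Divide $[-m_N,m_N]$ into the blocks
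$$B_0=[-1,1],\qquad B_j=\{2^{j-1}<|u|\le2^j\}.$$
On $B_j$ define
$$\bar\Phi=q+\frac{\mu_j\hat S^2}{1+\mu_j\hat S^2}(\hat\Phi-q),$$
where $\mu_j\ge0$ is the smallest number such that
$$\int_{B_j}\hat S^2|\bar\Phi-\hat\Phi|^2\le C_0(2^j+\Lambda^3). \tag{6}$$
This is Morozov's discrepancy principle, applied block by block. The constant $C_0$ is universal. The value $5\cdot10^8$ is admissible, and we have not tried to reduce it.

Let $\bar f$ be given by (5) with $m=m_N$ and with $\bar\Phi$ in place of $\hat\Phi$.

**Theorem 4.** *Assume that $\|\varphi_\varepsilon\|^2\le\Lambda$. Then*
$$\mathbb E\|\bar f-f\|^2\le C_f'\min_{m\in\{1,2,4,\dots,m_N\}}\Big\{\|f_m-f\|^2+\frac{m+\Lambda^4}{\inf_{|u|\le m}I(u)}\Big\},$$
*where $C_f'$ is a universal multiple of $C_f(1+\|f\|^2)$. In particular, $\bar f$ attains the rates of Theorems 2(i) and 3(i), although it uses none of $\beta,L,M,a,b,s,d$.*

## 3. Proofs

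### 3.1. Proof of Theorem 1

**Step 1: the error at one frequency.** Fix $u$. Define $S_\kappa$ and $S$ like $\hat S_\kappa$ and $\hat S$, with $A$ in place of $\hat A$.

By (2), every term of rank $k$ contains at most $2\ell_k$ factors $\Phi$ other than $\Phi(0)$. Its noise factors have squared modulus at least $\rho_k$ in (3), and equal to $\rho_k^2$ in (4). Hence $S^2\ge I$.

Let $\Xi$ be the maximum of $k^{-1}\sqrt{N_\kappa}\,|\hat A-A|$ over all formulas and all their terms. At most six terms have rank $k$, so $\mathbb E\,\Xi^2\le6\sum_kk^{-2}<10$. We claim that
$$|\hat S-S|\le\Xi,\qquad S\,|\hat\Phi-\Phi|\le120\,\Xi. \tag{7}$$

The first inequality follows from $|\hat S_\kappa-S_\kappa|\le\Xi$. The second is clear if $\Xi\ge S/4$, because $|\hat\Phi-\Phi|\le2$.

If $\Xi<S/4$, the selected formula satisfies $S_\kappa\ge S-2\Xi\ge S/2$. Each of its terms is thus estimated with relative error at most $x=2\Xi/S\le1/2$. The relative error of the quotient is at most
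$$\frac{(1+x)^2-1+(1+x)^3-1}{(1-x)^3}\le58x.$$
Projection onto the unit disc does not increase the error. This proves (7), and therefore
$$\mathbb E|\hat\Phi(u)-\Phi(u)|^2\le\frac C{1\vee I(u)}.$$

**Step 2: inversion.** The enumerated probabilities are weakly dense. Hence $\|\Phi_{\hat\nu}-\Phi\|_{[m]}\le2\|\hat\Phi-\Phi\|_{[m]}+1/N$. Parseval's identity and Lemma 5 give
$$\|\hat f_m-f\|^2\le\|f_m-f\|^2+C(\theta)\Big(1+\frac{\|f\|^2}{r_f}\Big)\big(\|\hat\Phi-\Phi\|_{[m]}^2+N^{-2}\big). \tag{8}$$
Take expectations. The term $N^{-2}$ is absorbed because $I\le N$. ∎

On the classes of Section 2.4, $C_f$ is bounded and $\|f_m-f\|^2\le L/(2\pi w(m))$.

### 3.2. A reduction for the lower bounds

**Step 1: a reference density.** Let $g_*$ be the convolution square of the density proportional to $(\sin(x/4)/x)^4$. It is even and $g_*(x)\asymp(1+x^4)^{-1}$. Its Fourier transform is nonnegative and supported in $[-1,1]$.

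Fix $L_1\in(L_0,L)$. Take a density with second moment smaller than $M$ and $\int w|\varphi|^2\le L_1$. Convolve it with $Bg_*(B\,\cdot)$ for a large $B$. The result $f_0$ satisfies
$$\int x^2f_0\le M,\qquad\int w|\varphi_{f_0}|^2\le L_1,\qquad\operatorname{supp}\varphi_{f_0}\subset[-B,B],\qquad f_0\gtrsim(1+x^4)^{-1}.$$

Let $0<\eta\le1/4$ and $m\ge2B$. Call a real function $h$ *admissible* if $|h|\le\eta f_0/2$ and $\varphi_h=0$ on $[-m,m]$. Then $f_0+h$ is a density with the same second moment as $f_0$. It belongs to the class as soon as $\int w|\varphi_h|^2\le L-L_1$. We write $P_h$ for the law of (1) under $f_0+h$.

Put
$$\mathcal P(h)=\frac1{e^\theta-1}\sum_{k\ge1}\frac{\theta^k}{k!}h^{*k},\qquad p_0=\mathcal P(f_0),\qquad p_h=p_0+\eta^{-1}\mathcal P(h).$$
Since $f_0*h=0$, an increment of $Y$ has law
$$q\,\delta_0+(1-q)(1-\eta)\,p_0+(1-q)\eta\,p_h. \tag{9}$$

From $|h^{*k}|\le(\eta/2)^kf_0^{*k}$ we see that $p_h$ is a density with $p_0/2\le p_h\le3p_0/2$. Also $p_0\gtrsim(1+x^4)^{-1}$, the function $\varphi_{p_0}$ is supported in $[-B,B]$, and $\varphi_{p_h}=\varphi_{p_0}$ on $[-m,m]$.

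Write $\|F\|_\star^2=\int(1+x^4)F^2$. Then $\|p_0\|_\star<\infty$, because $\varphi_{p_0}$ is $C^2$ with compact support. Minkowski's inequality gives $\|F*G\|_\star\le3\|F\|_\star\int(1+x^2)|G|$. Telescoping $h^{*k}-h'^{*k}$, we obtain for admissible $h,h'$
$$\|p_h-p_{h'}\|_\star\le C\eta^{-1}\|h-h'\|_\star. \tag{10}$$

**Step 2: cutting a trajectory.** Extend one channel to all dates $i\ge1$. According to the three terms of (9), label its increments independently as *flat*, *neutral* or *marked*. The law of the labels does not depend on $h$.

Call the non-flat increments *moves*. The $k$-th *plateau* is the set of dates from move $k$ included to move $k+1$ excluded. The values $Y_{i\Delta}$ are constant on a plateau. The lengths of the plateaus are i.i.d. geometric, and independent of the neutral or marked character of the moves.

Call $k\ge1$ a *cut* if moves $k$ and $k+1$ are both neutral. The cuts divide the moves into consecutive *segments*, each ending at a cut. By construction:

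* every segment ends with a neutral move;
* every segment but the first begins with a neutral move.

Let $K$ be the number of moves of a given segment. If $K\ge j$, each of the pairs $(2,3),(4,5),\dots$ among its first $j$ moves contains a marked move. The labels following its first move are i.i.d., by the strong Markov property. Therefore
$$\mathbb P(K\ge j)\le(2\eta)^{\lfloor(j-1)/2\rfloor}. \tag{11}$$

Now give the statistician all the labels, and the values of $Y$ at the first $n$ cuts. The first $n$ segments cover the dates $1,\dots,n$. Before the first move, and on the plateau of a cut, the observations reduce to pure noise. Given the labels, the other data split into $n$ independent parts, one per segment.

To describe one part, number the moves of the segment $D_1,\dots,D_K$ and put $U_k=D_1+\dots+D_k$. The part consists of $U_K$ and of the noisy observations of $U_1,\dots,U_{K-1}$ made at dates $i\le n$.

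Let $H_\sigma$ be the Hellinger distance between the laws of part $\sigma$ under $h$ and $h'$, given the labels. Data processing and the subadditivity of $H^2$ on products give
$$H^2(P_h,P_{h'})\le J\sum_{\sigma=1}^n\mathbb EH_\sigma^2. \tag{12}$$

### 3.3. Proof of Theorem 2

Put
$$V(m)=\frac m{Jm^{-2a}+Nm^{-4a}}\asymp\min\Big\{\frac{m^{2a+1}}J,\frac{m^{4a+1}}N\Big\}.$$

**Step 1: upper bound.** The formulas of rank $1$ give $I(u)\gtrsim Jm^{-2a}+Nm^{-4a}$ for $|u|\le m$. This includes $n=2$, where $Nm^{-4a}\le2Jm^{-2a}$. By Theorem 1,
$$R\lesssim1/w(m)+V(m). \tag{13}$$

**Step 2: the distance between two experiments.** Let the noise be Gamma with shape $a$ and rate $1$. Then $|\varphi_\varepsilon|^2=(1+u^2)^{-a}$, so it belongs to $\mathcal O_a$. Centring it would not change the experiment. We show that, for a small fixed $\eta$ and all admissible $h,h'$,
$$H^2(P_h,P_{h'})\le C\,(Jm^{-2a}+Nm^{-4a})\,\|h-h'\|_\star^2. \tag{14}$$

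Complete the plateaus by observations at the dates beyond $n$. This can only increase $H_\sigma$. By Lemma 7, the data of a segment are then a function of $U_K$ and $(U_k+\xi_k,\zeta_k)_{k<K}$.

Condition on the $\zeta_k$, whose law does not depend on $h$. Replace $p_h$ by $p_{h'}$ one marked move $k_*$ at a time, and apply Lemma 6 with
$$\bar\psi_k(u)=C_a\min(1,W_k|u|^{-a}).$$

In the supremum of that lemma we have $|u_{k_*}|\ge m$ and $|u_K|\le B\le m/2$. Hence $|u_k-u_{k+1}|\ge m/(2K)$ for some $k\ge k_*$. If $\sigma\ge2$, we also have $|u_1|\le B$, so the same inequality holds for some $k<k_*$ as well. The triangle inequality for $H$ now gives
$$\mathbb EH_1^2\le m^{-2a}\|p_h-p_{h'}\|_\star^2\ \mathbb E\Big[C_1^K\sum_{k<K}W_k^2\Big],$$
$$\mathbb EH_\sigma^2\le m^{-4a}\|p_h-p_{h'}\|_\star^2\ \mathbb E\Big[C_1^K\sum_{k<k'<K}W_k^2W_{k'}^2\Big],\qquad\sigma\ge2.$$
The powers of $K$ have been absorbed in $C_1^K$, and $C_1$ does not depend on $\eta$.

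The $W_k$ are i.i.d. and independent of $K$. They have a finite second moment, by Lemma 7 and because the plateau lengths are geometric. Choose $\eta$ with $2\eta C_1^2<1$. By (11), both expectations are then bounded uniformly in $\sigma$. With (10) and (12), this proves (14).

**Step 3: a hypercube.** Let $\Psi$ be Meyer's wavelet [17]. It is a real Schwartz function with orthonormal integer translates, and $\varphi_\Psi$ is supported in $\{2\le|u|\le9\}$. For an integer $m\ge2B$ and $\omega\in\{0,1\}^m$, set
$$h_\omega(x)=\delta\sum_{l=1}^m\omega_l\Psi(mx-l),\qquad\delta^2=c_1\min\{1/w(9m),\,V(m)\}.$$

We have $|h_\omega(x)|\le C\delta(1+x^4)^{-1}$. For $|x|\le2$ this follows from the boundedness of $\sum_l|\Psi(\cdot-l)|$. For $|x|>2$ it follows from $|mx-l|\ge m|x|/2$. Also $\int w|\varphi_{h_\omega}|^2\le2\pi w(9m)\delta^2$. For small $c_1$, every $h_\omega$ is therefore admissible and $f_0+h_\omega$ lies in the class.

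If $\omega$ and $\omega'$ differ in one coordinate, then
$$\|h_\omega-h_{\omega'}\|^2=\delta^2/m,\qquad\|h_\omega-h_{\omega'}\|_\star^2\le C\delta^2/m.$$
By (14), the corresponding squared Hellinger distance is at most $C\delta^2/V(m)\le1$. Assouad's lemma (Appendix B.2) yields
$$R\gtrsim\min\{1/w(9m),\,V(m)\}. \tag{15}$$

**Step 4: choice of $m$.** For (i), use (13) and (15) with
$$m\asymp\max\{J^{1/(2\beta+2a+1)},\,N^{1/(2\beta+4a+1)}\}.$$
For this value, $V(m)\asymp m^{-2\beta}$.

For (ii), take $m=(\Lambda/c)^{1/s}$ in (13), so that $1/w(m)=1/N\lesssim V(m)$. In (15) take $m=\lfloor(\Lambda/2c)^{1/s}/9\rfloor$, so that $1/w(9m)\ge N^{-1/2}\ge V(m)$ for large $N$. ∎

### 3.4. Proof of Theorem 3

**Step 1: upper bounds.** On $\mathcal E_{b,s}$ we have $\rho_k(u)\ge d^k\exp(-bk^{1-s}|u|^s)$. If $s\le1$, we use $k=1$ throughout this step.

*Part (i).* If $s>1$, take $k=n\wedge\lfloor c_2\Lambda\rfloor$ with $c_2$ small. Either $J\ge\sqrt N$, or $n>\sqrt N$ and then $J\lfloor n/(2k+1)\rfloor\ge\sqrt N$ for large $N$. In both cases
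$$I(u)\ge C^{-k}\sqrt N\,e^{-2bk^{-\gamma}|u|^s}\ge N^{1/4}\qquad\text{for }|u|\le m=\Big(\frac{k^\gamma\Lambda}{16b}\Big)^{1/s}. \tag{16}$$
Theorem 1 gives a risk of order $m^{-2\beta}$.

*Parts (ii) and (iii).* If $s>1$, take $k=n$. For all $s$ we obtain
$$I(u)\ge C^{-n}J\exp(-bn^{-\gamma}|u|^s).$$
The choice $m^s=\ln J/(c+bn^{-\gamma})$ gives (iii).

For (ii), take $m^s=(1-\epsilon)n^\gamma\ln J/b$. The variance term is at most $J^{-\epsilon+o(1)}$, which is negligible. The squared bias is at most
$$\frac{m^{-2\beta}}{2\pi}\Big(L-\inf_{f\in\mathcal S_\beta}\int_{-m}^mw|\varphi_X|^2\Big).$$

The lower limit of this infimum, as $m\to\infty$, is at least $L_0$. Indeed, near-minimisers form a tight sequence. By Fatou's lemma, the lower limit is at least $\int w|\varphi_\nu|^2$ for a weak limit point $\nu$, whose second moment is at most $M$. Contracting $\nu$ by a factor $x<1$ makes this moment smaller than $M$, and multiplies the integral by at most $x^{-2\beta-1}$. Let $x\uparrow1$, and finally $\epsilon\downarrow0$.

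**Step 2: two hypotheses.** Take $\eta=1/4$ and $h(x)=\delta g_*(x)\cos((m+1)x)$, where $\delta>0$ is fixed by
$$2\pi w(m+2)\|h\|^2=L-L_1.$$
Then $\delta^2\asymp1/w(m+2)$, and $\varphi_h$ is supported in $\{m\le|u|\le m+2\}$. For large $m$, the functions $\pm h$ are admissible and $f_0\pm h$ belong to the class.

Every $\tilde f$ satisfies $\|\tilde f-f_0-h\|^2+\|\tilde f-f_0+h\|^2\ge2\|h\|^2$. Since the total variation distance is at most $H$, we get
$$R\ge\big(1-H(P_h,P_{-h})\big)\frac{L-L_1}{2\pi w(m+2)}. \tag{17}$$

**Step 3: one segment.** Let the noise be $\mathcal N(0,b)$ if $s=2$. Otherwise let it have the density $g$ of Lemma 8. Fix $0<b'<b$.

Suppose that the part attached to a segment contains at most $\ell$ noisy observations, where $1\le\ell\le m-B$. We claim that
$$H_\sigma^2\le C^\ell K^2\delta^2\exp\big(-b'\ell^{-\gamma}(m-\ell-B)^s\big). \tag{18}$$

*The Gaussian case.* Change one marked move $k_*$ at a time. Write the errors on plateaus $k_*,\dots,K-1$ as a common variable $\xi\sim\mathcal N(0,b/\ell)$ plus an independent Gaussian vector. This is possible because $b\,\mathrm{Id}-(b/\ell)\mathbf 1\mathbf 1^\top$ is positive semidefinite in dimension at most $\ell$.

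The data are then a function of $(D_{k_*}+\xi,\,D_K-\xi)$ and of independent variables whose law is unchanged. The first four derivatives of $e^{-bu^2/(2\ell)}$ are bounded by $Ce^{-b'u^2/(2\ell)}$, uniformly in $\ell\ge1$.

Apply Lemma 6 with two moves, together with (10). The squared distance due to this change is at most $C\delta^2e^{-b'(m-B)^2/\ell}$. The triangle inequality gives (18).

*The other cases.* Let $\Pi_\pm$ be the densities of $(U_1,\dots,U_K)$ under $\pm h$. From $|h|\le C\delta f_0$ we get $|p_h-p_{-h}|\le C\delta p_0$. Hence $|\ln(\Pi_+/\Pi_-)|\le CK\delta$, and so
$$|\Pi_+-\Pi_-|\le CK\delta(\Pi_++\Pi_-).$$
If observation $i$ lies on plateau $k(i)$, the data have density
$$Q_\pm(z,y_K)=\int\Pi_\pm(y)\prod_ig(z_i-y_{k(i)})\,dy_1\cdots dy_{K-1}.$$

Insert $g=\sum_jg_j$ in each factor of $Q_+-Q_-$. Let $v_i$ be the frequency dual to $z_i$, and $v_0$ the one dual to $y_K$. The term of index $(j_i)$ has Fourier transform
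$$\prod_i\varphi_{g_{j_i}}(v_i)\Big(\prod_k\varphi^+_k(u_k)-\prod_k\varphi^-_k(u_k)\Big),\qquad u_k=v_0+\sum_{i:\,k(i)\ge k}v_i,$$
where $\varphi_k^\pm$ is the characteristic function of $D_k$ under $\pm h$.

The last move is neutral. So this expression vanishes unless $|v_0|\le B$ and $|v_i|\le j_i+1$ for all $i$. If $\sum_ij_i\le m-\ell-B$, these conditions force $|u_k|\le m$ for all $k$, and then $\varphi_k^+(u_k)=\varphi_k^-(u_k)$. Such terms are therefore zero. Bounding the other terms pointwise, we find
$$|Q_+-Q_-|\le CK\delta\,(Q_++Q_-)\sum_{\sum j_i>m-\ell-B}\ \prod_i\alpha_{j_i}.$$

Since $\sum_ij_i^s\ge\ell^{-\gamma}(\sum_ij_i)^s$, Lemma 8 bounds the last sum by
$$C^\ell\exp\Big(-\frac{b'}2\ell^{-\gamma}(m-\ell-B)^s\Big).$$
The inequality $H_\sigma^2\le\int(Q_+-Q_-)^2/(Q_++Q_-)$ now gives (18).

**Step 4: conclusion.** Let $T$ be the total length of plateaus $1,\dots,K-1$ of a segment. It is a sum of $K-1$ independent geometric variables. By (11), $\mathbb P(T>\ell)\le Ce^{-c_3\ell}$ for some $c_3>0$. The part contains at most $T\wedge n$ noisy observations. Thus (12), (18) and $H^2_\sigma\le2$ give
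$$H^2(P_h,P_{-h})\le N\Big(C^\ell\delta^2e^{-b'\ell^{-\gamma}(m-\ell-B)^s}+Ce^{-c_3\ell}\,\mathbf 1_{\ell<n}\Big).$$

The right-hand side tends to $0$ in each of the following cases.

* For (i), take $\ell=n\wedge\lceil2\Lambda/c_3\rceil$ and $m=C_2(\ell^\gamma\Lambda)^{1/s}$ with $C_2$ large. Here $\ell\lesssim(\ell^\gamma\Lambda)^{1/s}$, so $m-\ell-B\ge m/2$.
* For (ii), take $\ell=n$, $m^s=(1+\epsilon)n^\gamma\ln J/b$ and $b'$ close to $b$. Here $n=o(m)$ and $nC^n=J^{o(1)}$.
* For (iii), take $\ell=n$, $m^s=(1+\epsilon)\ln J/(c+bn^{-\gamma})$ and $b'$ close to $b$. Here $\delta^2\lesssim e^{-cm^s}$.

Apply (17). In (ii) and (iii) let $\epsilon\downarrow0$, and in (ii) also let $L_1\downarrow L_0$. ∎

### 3.5. Proof of Theorem 4

Define $S$ and $\Xi$ from the retained formulas, with the value $0$ if there are none. Then (7) still holds. Also $S^2\ge I$ wherever $I\ge\Lambda^2$, because a formula achieving the maximum in $I$ has $N_\kappa\ge I$.

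**Step 1: concentration.** As a function of $u$, a non-constant term $A$ of rank $k$ is the characteristic function of a variable $U$ with $|\varphi_U(u)|\le|\varphi_\varepsilon(u/k)|$. For $\|\phi\|_{[m]}\le1$, Young's inequality gives
$$\mathbb E\Big|\int_{-m}^m\phi(u)e^{iuU}du\Big|^2\le\int_{-2m}^{2m}|\varphi_U|\le2\sqrt{mk}\,\|\varphi_\varepsilon\|\le2\sqrt{mk\Lambda}.$$

The centred summands of $\hat A$ have norm at most $2\sqrt{2m}$, and $N_\kappa\mathbb E\|\hat A-A\|_{[m]}^2\le2m$. Apply Talagrand's inequality (Appendix B.2) with $x=5\Lambda$, using $N_\kappa\ge\Lambda^2$. With probability at least $1-N^{-5}$,
$$N_\kappa\|\hat A-A\|_{[m]}^2\le\big(22\sqrt{2m}+\sqrt{20}\,(mk\Lambda^3)^{1/4}\big)^2\le2000\sqrt k\,(m+\Lambda^3).$$

Bound the maximum defining $\Xi^2$ by a sum. A union bound gives an event $\Omega$ of probability at least $1-6N^{-3}$ on which
$$\int_{B_j}\Xi^2\le32000\,(2^j+\Lambda^3)\qquad\text{for all }j.$$

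**Step 2: one block.** We work on $\Omega$. By (7), $\hat S|\hat\Phi-\Phi|\le122\,\Xi$. Hence (6) holds with $\Phi$ in place of $\bar\Phi$.

The function $\bar\Phi$ minimises
$$F\longmapsto\int_{B_j}\big(|F-q|^2+\mu_j\hat S^2|F-\hat\Phi|^2\big),$$
and (6) is an equality when $\mu_j>0$. It follows that $\int_{B_j}|\bar\Phi-q|^2\le\int_{B_j}|\Phi-q|^2$. Consequently
$$\int_{B_j}|\bar\Phi-\Phi|^2\le4\int_{B_j}|\varphi_X|^2. \tag{19}$$

We also have $|\bar\Phi|\le1$, so $S|\bar\Phi-\Phi|\le\hat S|\bar\Phi-\Phi|+2\Xi$. Since $\bar\Phi$ and $\Phi$ both satisfy (6),
$$\int_{B_j}S^2|\bar\Phi-\Phi|^2\le C(2^j+\Lambda^3). \tag{20}$$

**Step 3: summation.** Let $m\le m_N$ be a power of $2$, and put $I_m=\inf_{|u|\le m}I(u)$. If $I_m\ge\Lambda^2$, use (20) for $2^j\le m$ and (19) for the other blocks. On $\Omega$ this gives
$$\|\bar\Phi-\Phi\|^2_{[m_N]}\le8\pi\|f_m-f\|^2+C\,\frac{m+\Lambda^4}{I_m}.$$
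If $I_m<\Lambda^2$, then $(m+\Lambda^4)/I_m\ge2$, while (19) bounds the left-hand side by $8\pi\|f\|^2$.

The complement of $\Omega$ contributes at most $48N^{-2}$ to the expectation. The deterministic inequality (8), applied to $\bar\Phi$, completes the proof of the bound.

For the last assertion, note that $\|\varphi_\varepsilon\|$ is bounded on each noise class. Round the cutoffs of Theorems 2(i) and 3(i) down to powers of $2$. In the first case $m\ge\Lambda^4$ for large $N$. In the second case $I_m\ge N^{1/4}$ by (16). ∎

## 4. Conclusion and perspectives

Additional dates help in two ways. They provide more jumps, each seen through two errors, and they allow a high frequency to be shared between several errors. Theorems 2 and 3 show that these two effects account for the minimax risk.

Some questions remain open. Theorem 3(iii) gives only the exponent, and only for fixed $n$. We have not shown that the constant of Theorem 3(ii) can be attained adaptively. Our constants depend on $\lambda\Delta$, so the regimes $\Delta\to0$ and $\Delta\to\infty$ are not covered. In practice, $C_0$ would have to be calibrated.

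## Appendix A. Inverting the compounding map

The next lemma replaces the distinguished logarithm of an empirical characteristic function. It puts no condition on $\nu$.

**Lemma 5.** *For every probability $\nu$ and every $m\ge1$,*
$$\|\varphi_\nu-\varphi_X\|_{[m]}^2\le C(\theta)\big(1+\|f\|^2/r_f\big)\,\|\Phi_\nu-\Phi\|_{[m]}^2.$$

*Proof.* Put $\delta=\|\Phi_\nu-\Phi\|_{[m]}$, $\alpha=q^4/100$ and $r=r_f$.

Suppose first that $\delta\le\alpha\sqrt r$. The mean of $|\Phi_\nu-\Phi|$ on any subinterval of $[-m,m]$ of length $r$ is then at most $\alpha$. In particular, the mean of $1-\operatorname{Re}\Phi_\nu$ on $[0,r]$ is at most $2\alpha$.

Every characteristic function $\psi$ satisfies $|\psi(u\pm t)-\psi(u)|^2\le2(1-\operatorname{Re}\psi(t))$. For $|u|\le m$, choose the sign so that $u\pm[0,r]\subset[-m,m]$, and average over $t\in[0,r]$. We get
$$|\Phi_\nu(u)-\Phi(u)|\le\sqrt{4\alpha}+\alpha+\sqrt{2\alpha}\le q^2/2.$$
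Thus $|\Phi_\nu/\Phi-1|\le1/2$ on $[-m,m]$. The function $\theta(\varphi_\nu-\varphi_X)$ is a continuous logarithm of $\Phi_\nu/\Phi$ that vanishes at $0$, so it is the principal one. Hence $|\varphi_\nu-\varphi_X|\le2|\Phi_\nu-\Phi|/(\theta q^2)$ on $[-m,m]$.

Suppose now that $\delta>\alpha\sqrt r$. We use Wiener's positivity argument. Let $F(u)=(1-|u|/m)_+$. Then $\varphi_F\ge0$, and $F(u-m)+F(u)+F(u+m)=1$ on $[-m,m]$. Therefore
$$\|\varphi_\nu\|_{[m]}^2\le3\iint\varphi_F(x-y)\,\nu(dx)\,\nu(dy).$$
The measure $q\sum_{k\ge1}\theta^k\nu^{*k}/k!$ dominates $q\theta\nu$ and has Fourier transform $\Phi_\nu-q$. The right-hand side is thus at most $3(q\theta)^{-2}\|\Phi_\nu-q\|_{[m]}^2$. It follows that
$$\|\varphi_\nu-\varphi_X\|_{[m]}\le C(\theta)(\delta+\|f\|).$$
We conclude with $\|f\|\le\|f\|\,\delta/(\alpha\sqrt r)$. ∎

## Appendix B. Useful lemmas

### B.1. Lemmas for the lower bounds

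**Lemma 6.** *Let $D_1,\dots,D_K,\xi_1,\dots,\xi_{K-1}$ be independent, and set $\xi_0=\xi_K=0$. Assume that:*

* *$D_k$ has a density $p_k$ between $p_0/2$ and $3p_0/2$;*
* *$\mathbb P(|\xi_k|\le1)\ge c_0>0$;*
* *the characteristic function $\psi_k$ of $\xi_k$ is $C^4$, with $\max_{0\le j\le4}|\psi_k^{(j)}|\le\bar\psi_k$.*

*Replace $p_{k_*}$ by another such density $p'$. Then the two laws of $(D_k+\xi_k-\xi_{k-1})_{k\le K}$ satisfy*
$$H^2\le C^K\|p_{k_*}-p'\|_\star^2\ \sup\prod_{k<K}\bar\psi_k(u_k-u_{k+1})^2.$$
*The supremum is over $u_{k_*}\in\operatorname{supp}\varphi_{p_{k_*}-p'}$ and $u_k\in\operatorname{supp}\varphi_{p_k}$ for $k\ne k_*$. The constant $C$ depends only on $p_0$ and $c_0$.*

*Proof.* The first law has density $Q(v)=\mathbb E\prod_kp_k(v_k-\xi_k+\xi_{k-1})$. Let $Q'$ be the density of the second. Restricting to $\max_k|\xi_k|\le1$ gives $Q(v)\ge C^{-K}\prod_k(1+v_k^4)^{-1}$. By Plancherel's theorem,
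$$H^2\le\int\frac{(Q-Q')^2}Q\le C^K\sum_{E\subset\{1,\dots,K\}}\int_{\mathbb R^K}\Big|\Big(\prod_{k\in E}\partial_k^2\Big)\Theta(u)\Big|^2du,$$
where
$$\Theta(u)=\varphi_{p_{k_*}-p'}(u_{k_*})\prod_{k\neq k_*}\varphi_{p_k}(u_k)\prod_{k<K}\psi_k(u_k-u_{k+1}).$$

Each variable occurs in at most three factors. Leibniz's rule thus produces at most $9^K$ terms. In each term, every $\psi_k$ is differentiated at most four times and every other factor at most twice.

Bound the product of the $\psi$-factors by its supremum over the support of the other factors. The remaining integral factorises. We conclude with $\|\varphi_F^{(j)}\|^2\le2\pi\|F\|_\star^2$ for $j\le2$, and $\|p_k\|_\star\le\frac32\|p_0\|_\star$. ∎

**Lemma 7.** *Let $a>1/2$, and let $\varepsilon_1,\dots,\varepsilon_\ell$ be i.i.d. Gamma with shape $a$ and rate $1$. On an enlarged probability space there exist $\xi$ and $\zeta$ such that every $\varepsilon_i-\xi$ is a function of $\zeta$, and $\mathbb P(|\xi|\le1\mid\zeta)\ge c_a>0$. Moreover, the conditional characteristic function $\psi$ of $\xi$ given $\zeta$ satisfies*
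$$\max_{0\le j\le4}|\psi^{(j)}(u)|\le C_a\min(1,W|u|^{-a}),$$
*where $W$ is a function of $\zeta$ with $\mathbb EW^2\le C_a\ell^{C_a}$.*

*Proof.* Write $\Gamma(a,\varrho)$ for the Gamma law of rate $\varrho$. Suppose that the conditional law of $\xi$ is a mixture $\int\Gamma(a,\varrho)\,\Pi(d\varrho)$ over $\varrho\ge1$. Then the probability bound holds. Differentiating $(1-iu/\varrho)^{-a}$ gives the bound on $\psi^{(j)}$ with $W=\int\varrho^a\,\Pi(d\varrho)$. It remains to construct such a mixture and to bound $\mathbb EW^2$.

Let $g$ be the noise density, $v=\min_i\varepsilon_i$ and $d_i=\varepsilon_i-v$. By symmetry, consider the event that the minimum is $\varepsilon_1$. On it, $(d_2,\dots,d_\ell)$ has the sub-probability density
$$Q(d)=\int_0^\infty g(v)\prod_{i\ge2}g(v+d_i)\,dv.$$
The conditional density of $v$ is the integrand divided by $Q(d)$.

*The case $a\ge1$.* After the substitution $x=(\ell+z)v$, the conditional Laplace transform of $v$ at $z\ge0$ is proportional to
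$$(\ell+z)^{-a}\int_0^\infty e^{-x}x^{a-1}\prod_{i\ge2}\Big(1+\frac x{d_i(\ell+z)}\Big)^{a-1}dx.$$
For $y>0$ we have
$$\ln\Big(1+\frac y{\ell+z}\Big)=\int_0^\infty e^{-zt}\,e^{-\ell t}\,\frac{1-e^{-yt}}t\,dt.$$
Multiply by $a-1\ge0$ and exponentiate. This shows that each factor of the product is the Laplace transform of a finite positive measure. The same then holds for the integral in $x$.

So the conditional law of $v$ has $\Gamma(a,\ell)$ as a convolution factor. We may write $v=\xi+v'$, with $\xi\sim\Gamma(a,\ell)$ independent of $\zeta=(d,v')$. Here $W=\ell^a$.

*The case $1/2<a<1$.* Take $\xi=v$ and $\zeta=d$. Each function $v\mapsto(v+d_i)^{a-1}$ is a positive mixture of decreasing exponentials. So the conditional law of $v$ is a mixture of the required form. Multiplying its density by $\Gamma(a)v^{1-a}$ and letting $v\downarrow0$ gives
$$W=\frac{\prod_{i\ge2}g(d_i)}{Q(d)}.$$

Put $\tau=\ell^{-1/(1-a)}$ and $G=\int_0^\tau g\gtrsim\tau^a$. By the Cauchy–Schwarz inequality,
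$$\frac1{Q(d)}\le\frac1{G^2}\int_0^\tau\frac{g(v)}{\prod_{i\ge2}g(v+d_i)}\,dv.$$
Hence
$$\mathbb EW^2=\ell\int\frac{\prod_{i\ge2}g(d_i)^2}{Q(d)}\le\frac\ell{G^2}\int_0^\tau g(v)\Big(\int_0^\infty\frac{g(x)^2}{g(x+v)}dx\Big)^{\ell-1}dv.$$

The inner integral equals $e^v\,\mathbb E(1+v/\varepsilon_1)^{1-a}$. It is at most
$$e^v\big(1+v^{1-a}\Gamma(2a-1)/\Gamma(a)\big)\le1+C/\ell\qquad\text{for }v\le\tau.$$
Thus $\mathbb EW^2\le C\ell/G\le C\ell^{1/(1-a)}$. ∎

**Lemma 8.** *Assume that $s<2$, or that $d$ is small enough. Then $\mathcal E_{b,s}$ contains a density $g=\sum_{j\ge1}g_j$ such that*
$$\operatorname{supp}\varphi_{g_j}\subset[-j-1,j+1],\qquad|g_j|\le\alpha_jg,\qquad\sum_j\alpha_je^{b'j^s/2}<\infty\quad\text{for all }b'<b.$$

*Proof.* If $s<2$, take the symmetric stable density with transform $e^{-b|u|^s/2}$. It is positive and continuous, with tails of order $|x|^{-1-s}$.

Otherwise, let $g_\sharp$ be a Schwartz function whose transform is even, positive, equal to $1$ at $0$, and equal to $e^{-b|u|^s/2}$ for $|u|\ge1$. For small $\epsilon>0$, the function $g=(1-\epsilon)g_*+\epsilon g_\sharp$ is a density with $g\ge g_*/2$. It lies in $\mathcal E_{b,s}$ when $d$ is small.

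In both cases $g\gtrsim(1+x^4)^{-1}$, and $\varphi_g$ is a multiple of $e^{-b|u|^s/2}$ for $|u|\ge1$.

Let $\chi$ be smooth and supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\chi(u-j)=1$. For $j\ge2$, define $g_j$ by $\varphi_{g_j}(u)=\varphi_g(u)\chi(|u|-j)$. Then
$$(1+x^4)|g_j(x)|\le\int\big(|\varphi_{g_j}|+|\varphi_{g_j}^{(4)}|\big)\le Cj^{4s}e^{-b(j-1)^s/2}.$$
Finally put $g_1=g-\sum_{j\ge2}g_j$. It satisfies $|g_1|\le Cg$, and its transform is supported in $[-2,2]$. ∎

### B.2. Two classical results

*Assouad's lemma* [20, Theorem 2.12]. Let $(f_\omega)_{\omega\in\{0,1\}^m}$ satisfy $\|f_\omega-f_{\omega'}\|^2=\alpha\sum_l|\omega_l-\omega'_l|$. Suppose that the laws of the data satisfy $H^2\le1$ whenever $\omega$ and $\omega'$ differ in one coordinate. Then the maximal quadratic risk of every estimator is at least a universal multiple of $\alpha m$.

*Talagrand's inequality*, in a form that follows from [2, Theorem 2.3]. Let $X_1,\dots,X_p$ be i.i.d. centred elements of a separable real Hilbert space. Suppose that $\|X_1\|\le R_0$ and that $\mathbb E\langle X_1,\phi\rangle^2\le v$ for all unit vectors $\phi$. Then $Z=\|\sum_iX_i\|$ satisfies
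$$\mathbb P\big(Z>2\,\mathbb EZ+\sqrt{2pvx}+2R_0x\big)\le e^{-x},\qquad x>0.$$
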